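# A SHORT PROOF OF FINDLEY'S COUNTEREXAMPLES TO PARSIMONY AND BIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Findley (1991) exhibited nested and non-nested pairs of incorrect regression models for Gaussian data in which BIC selects the smaller model with probability tending to one, although the larger model is ultimately the better predictor of an independent replicate. His non-nested example also shows that one coefficient can overfit more than two. That example depends on a convergence of expectations whose proof is deferred to other papers, and on an inequality checked by numerical integration. This note proves both in a few lines. The convergence comes from comparing the distance between regressors with a chi-square variate. The inequality comes from five linear relations for an explicit autoregression, in which the limiting advantage of the larger model is exactly $25/9$.

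*Key words and phrases:* Model selection, misspecified autoregression, BIC, overfitting, negative moments, Levinson-Durbin recursion.

## 1. Introduction

When two models fit equally well, the principle of parsimony favors the one with fewer parameters. Findley (1991) showed that this can be the wrong choice for prediction if both models are incorrect. His nested example is elementary. His non-nested example, which concerns sixth-order autoregressions, has two harder steps.

The first is to pass from convergence in probability to convergence of expected prediction errors. This calls for moment bounds on the inverse of a sample covariance matrix. Findley refers to manuscripts with Wei, and a general treatment appeared in Findley and Wei (2002); see also Fuller and Hasza (1981), Bhansali and Papangelou (1991) and Ing and Wei (2003). The general results work through smoothness conditions on the underlying distributions. For Gaussian processes, Ziemann (2022) gives an elementary lower tail bound for the smallest eigenvalue, using exponential inequalities and a covering of the sphere, but a tail bound at a fixed level does not by itself control negative moments. We obtain the moments directly, from a single chi-square variate.

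The second step is to find a process for which one spectral integral exceeds the sum of two others. Findley did this by computer. We give a process for which the three integrals can be read off from the defining recursion.

To state the result, let $y\equiv(y_1,\dots,y_N)'$, where $\equiv$ marks a definition. For a regressor $x_t$ of dimension $d$, let $X$ be the matrix with rows $x_1',\dots,x_N'$, and let $P$ be the orthogonal projection onto its column space. Least squares gives

$$\hat A\equiv(X'X)^{-1}X'y,\qquad \hat\sigma^2\equiv N^{-1}(|y|^2-|Py|^2).$$

For the null regressor, $d$, $P$ and $\hat A$ are zero. The cost of predicting an independent replicate $y_t^*,x_t^*$ is

$$C^*(N)\equiv E\sum_{t=1}^N(y_t^*-\hat A'x_t^*)^2 .$$

We compare regressors $x_t^{(1)}$ and $x_t^{(2)}$, always with $d_2=d_1+1$, by means of

$$\Delta^*(N)\equiv C_1^*(N)-C_2^*(N),\qquad \delta(N)\equiv N(\hat\sigma_1^2-\hat\sigma_2^2),\qquad \Lambda(N)\equiv N\log(\hat\sigma_1^2/\hat\sigma_2^2).$$

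A criterion with penalty $W_N$ per parameter selects $x_t^{(1)}$ when the log-likelihood-ratio statistic $\Lambda(N)$ is less than $W_N$. AIC has $W_N=2$ and BIC has $W_N=\log N$.

**Theorem** (Findley (1991); the example in (C) is supplied here).

(A) *Let $y_t=\frac12at^{-1/2}+e_t$, with $a^2>1$ and independent $\mathcal N(0,1)$ errors. Take either $x_t^{(1)}=0$, $x_t^{(2)}=1$, or $x_t^{(1)}=(-1)^t$, $x_t^{(2)}=[(-1)^t\ \ 1]'$. Then $\Delta^*(N)\to a^2-1>0$, and $\Lambda(N)$ converges in distribution to the non-central chi-square $\chi_1^2(a^2)$.*

(B) *Let $y_t$ be a stationary Gaussian AR(6) process with mean zero, variance one, spectral density $f$, and autocorrelations satisfying $\rho_1=\rho_2=\rho_3=0$. For a permutation $(j_1,j_2,j_3)$ of $(1,2,3)$, take $x_t^{(1)}=y_{t-j_1}$ and $x_t^{(2)}=[y_{t-j_2}\ \ y_{t-j_3}]'$. Then $\Lambda(N)=O_p(1)$ and*

$$\lim\Delta^*(N)=-\lim E\delta(N)=V_{j_1}-V_{j_2}-V_{j_3},\qquad V_k\equiv4\pi\int_{-\pi}^{\pi}\cos^2(k\lambda)f^2(\lambda)\,d\lambda. \tag{1.1}$$

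(C) *The limit (1.1) can be positive. For the partial autocorrelations $(0,0,0,\frac12,0,-\frac12)$ and $j_1=2$, it equals $25/9$.*

Thus in (A) and (C), every criterion with $W_N\to\infty$ selects the worse predictor with probability tending to one. In (C), the smaller model also fits the observed data more closely on average, by the same limiting amount that it loses on the replicate.

In both examples the likelihood ratio is handled by one observation. Since

$$\Lambda(N)=N\log(1-|P_1y|^2/|y|^2)-N\log(1-|P_2y|^2/|y|^2),$$

the conditions $|y|^2/N\to1$ in probability and $|P_iy|^2=O_p(1)$, $i=1,2$, imply

$$\Lambda(N)=\delta(N)+o_p(1)=O_p(1). \tag{1.2}$$

Sections 2 and 3 contain the whole proof. Section 4 is a supplement which evaluates (1.1) for every process in (B), including Findley's numerical example.

## 2. The nested pairs with fixed regressors

This section is Findley's calculation, written with projections so as to cover both pairs in (A). Put $\mu\equiv Ey$. For a fixed regressor,

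$$C^*(N)=N+E|\mu-Py|^2=N+|\mu|^2-|P\mu|^2+d.$$

We have $P_2=P_1+vv'$, where $v$ is the unit vector along $\mathbf 1-P_1\mathbf 1$ and $\mathbf 1\equiv(1,\dots,1)'$. Hence

$$\Delta^*(N)=(v'\mu)^2-1,\qquad \delta(N)=(v'y)^2, \tag{2.1}$$

and $v'y$ is $\mathcal N(v'\mu,1)$. The entries of $P_1\mathbf 1$ are at most $1/N$ in absolute value, so

$$v'\mu=\{1+O(N^{-1})\}\,aN^{-1/2}\sum_{t=1}^N\tfrac12t^{-1/2}\longrightarrow a .$$

Also $|y|^2/N\to1$ in probability, because $|\mu|^2=O(\log N)$. The alternating series bound gives $E|P_1y|^2\le1+a^2/(4N)$, and $|P_2y|^2=|P_1y|^2+(v'y)^2$. So (1.2) applies, and (A) follows from (2.1).

In particular, AIC selects the better predictor with limiting probability $\mathrm{pr}\{\chi_1^2(a^2)>2\}$, which tends to one as $a^2$ grows.

## 3. The non-nested autoregressions

Let $y_t$ be as in (B). Its autocorrelations decay geometrically, and $f$ is bounded away from zero. For $k\ge0$, set

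$$s_k\equiv N^{-1/2}\sum_{t=1}^N(y_ty_{t-k}-\rho_k).$$

The formula for Gaussian fourth moments and Parseval's identity give

$$Es_k^2=\sum_{|h|<N}\Bigl(1-\frac{|h|}N\Bigr)(\rho_h^2+\rho_{h+k}\rho_{h-k})\longrightarrow V_k. \tag{3.1}$$

As a centered Gaussian quadratic form, $s_k$ can be written as $\sum c_i(Z_i^2-1)$ with independent standard normal $Z_i$. Therefore

$$Es_k^4=12\Bigl(\sum c_i^2\Bigr)^2+48\sum c_i^4\le15(Es_k^2)^2=O(1). \tag{3.2}$$

Consider either regressor, with set of lags $J$. Put $G\equiv X'X/N$ and $s\equiv N^{-1/2}X'y=(s_j)_{j\in J}$. By (3.1) and stationarity, $G\to I$ and $|y|^2/N\to1$ in probability. We have $\hat A=N^{-1/2}G^{-1}s$, and the variates $y_t^*,\dots,y_{t-3}^*$ are orthonormal and independent of $\hat A$. Hence

$$|Py|^2=s'G^{-1}s,\qquad C^*(N)=N+E\,s'G^{-2}s. \tag{3.3}$$

To replace $G$ by $I$ in these formulas, we show that $G$ is almost surely invertible for large $N$ and that, for every positive integer $p$,

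$$\limsup_{N\to\infty}E\|G^{-1}\|^p<\infty. \tag{3.4}$$

*Proof of (3.4).* Let $D_j$ be the distance from the lag-$j$ column of $X$ to the span of the other column, or to zero if there is none. When these distances are positive,

$$\|G^{-1}\|\le\operatorname{tr}G^{-1}=\sum_{j\in J}N/D_j^2 .$$

Choose $c>0$ with $c^2\le2\pi\min f$. We may realize the process as $y_t=w_t+c\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,1)$ variates and $w_t$ is an independent Gaussian process with spectral density $f-c^2/(2\pi)$.

Keep only the rows $t=3,6,\dots,3n$ of $X$, where $n\equiv\lfloor N/3\rfloor$. This cannot increase $D_j$, and different columns now involve different times modulo 3. The lag-$j$ column becomes $w+c\xi$, where $\xi$ is standard normal in $\mathbb R^n$ and independent of the pair formed by $w$ and the other column. Let $H$ be the span of that pair. Then

$$D_j\ge\operatorname{dist}(w+c\xi,H)=c\operatorname{dist}(\xi,H).$$

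Given $H$, the square of the last distance is $\chi^2_\nu$ with $\nu\ge n-2$. So $D_j>0$ almost surely if $n>2$. Since $E(\chi_\nu^2)^{-p}=\prod_{i=1}^p(\nu-2i)^{-1}$, we obtain, for $n>2p+2$,

$$E(N/D_j^2)^p\le\Bigl\{\frac{N}{c^2(n-2-2p)}\Bigr\}^p=O(1).\qquad\square$$

*Proof of (B).* For $r=1,2$, the norm $\|G^{-r}-I\|$ tends to zero in probability. It is bounded in $L^3$ for large $N$ by (3.4), so it tends to zero in $L^2$. By (3.2) and the Cauchy-Schwarz inequality,

$$E\bigl|s'G^{-r}s-|s|^2\bigr|\le\bigl(E\|G^{-r}-I\|^2\bigr)^{1/2}\bigl(E|s|^4\bigr)^{1/2}\longrightarrow0. \tag{3.5}$$

By (3.1) and (3.3), both $E|Py|^2$ and $C^*(N)-N$ therefore converge to $\sum_{j\in J}V_j$. Since $\delta(N)=|P_2y|^2-|P_1y|^2$, subtraction gives (1.1), and (1.2) gives $\Lambda(N)=O_p(1)$. $\square$

For the example, we recall the Levinson-Durbin parametrization; see Durbin (1960) and Barndorff-Nielsen and Schou (1973). Any $\phi_{11},\dots,\phi_{66}$ in $(-1,1)$ are the partial autocorrelations of a stationary Gaussian autoregression with mean zero and variance one. It satisfies $\Phi_6(B)y_t=\sigma\varepsilon_t$, where $B$ is the backshift, $\varepsilon_t$ is $\mathcal N(0,1)$ and independent of the past, and

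$$\Phi_0\equiv1,\qquad\Phi_n(z)\equiv\Phi_{n-1}(z)-\phi_{nn}z^n\Phi_{n-1}(1/z),\qquad\sigma^2\equiv\prod_{n=1}^6(1-\phi_{nn}^2). \tag{3.6}$$

The condition $\rho_1=\rho_2=\rho_3=0$ is equivalent to $\phi_{11}=\phi_{22}=\phi_{33}=0$, and it implies $\rho_4=\phi_{44}$.

*Proof of (C).* For the stated partial autocorrelations, $\rho_4=\frac12$ and

$$3\varepsilon_t=4y_t-y_{t-2}-2y_{t-4}+2y_{t-6}. \tag{3.7}$$

Put $m_k\equiv N^{-1/2}\sum_{t=1}^N\varepsilon_ty_{t-k}$ for $1\le k\le5$. The terms have mean zero and are uncorrelated for different $t$, so $Em_jm_k=\rho_{j-k}$. That is, the $m_k$ are orthonormal except that $Em_1m_5=\rho_4$.

Write $\approx$ when a difference tends to zero in $L^2$. Multiply (3.7) by $N^{-1/2}y_{t-k}$, subtract expectations and sum over $t$. Shifting the range of summation changes only a bounded number of terms, so

$$\begin{aligned}
3m_1&\approx3s_1-2s_3+2s_5, &\qquad 3m_2&\approx-s_0+2s_2+2s_4,\\
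3m_3&\approx-3s_1+6s_3, & 3m_4&\approx-2s_0+s_2+4s_4,\\
3m_5&\approx-s_3+4s_5 .
\end{aligned}$$

Consequently

$$s_2\approx2m_2-m_4,\qquad3s_1\approx4m_1+m_3-2m_5,\qquad3s_3\approx2m_1+2m_3-m_5 .$$

Taking variances and using (3.1), we find

$$V_2=4+1=5,\qquad V_1=\frac{16+1+4-8}{9}=\frac{13}9,\qquad V_3=\frac{4+4+1-2}{9}=\frac79 .$$

Thus $V_2-V_1-V_3=25/9$. $\square$

## 4. Other parameter values

The same elimination can be done for every process in (B), by running (3.6) backwards. Write $(\alpha,\beta,\gamma)\equiv(\phi_{44},\phi_{55},\phi_{66})$. Let $T_k^{(n)}$ be obtained from $\Phi_n(z)$ by replacing each $z^i$ with $s_{|k-i|}$. Then $T_k^{(3)}=s_k$ and, as above, $T_k^{(6)}\approx\sigma m_k$ for $1\le k\le5$. The recursion gives $T_k^{(n)}=T_k^{(n-1)}-\phi_{nn}T_{n-k}^{(n-1)}$, whence

$$(1-\phi_{nn}^2)T_k^{(n-1)}=T_k^{(n)}+\phi_{nn}T_{n-k}^{(n)} .$$

Applying this for $n=4,5,6$, with $u_k\equiv m_k+\gamma m_{6-k}$, yields

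$$\sigma s_k\approx u_k+\alpha u_{4-k}+\beta u_{5-k}+\alpha\beta u_{k+1},\qquad k=1,2,3 .$$

The variates $u_1$, $u_3$ and the pair $(u_2,u_4)$ are mutually uncorrelated. Taking variances, with $R\equiv\beta^2\{(\alpha+\gamma)^2+(1+\alpha\gamma)^2\}$, we get

$$\begin{aligned}
\sigma^2V_1&=(1+2\alpha\gamma+\gamma^2)+\alpha^2(1+\gamma)^2+R,\\
\sigma^2V_2&=(1+\alpha)^2\{1+\gamma^2+\beta^2(1+\gamma)^2\},\\
\sigma^2V_3&=\alpha^2(1+2\alpha\gamma+\gamma^2)+(1+\gamma)^2+R .
\end{aligned} \tag{4.1}$$

At Findley's values $(\alpha,\beta,\gamma)=(0.80,-0.41,-0.64)$, this gives $(V_1,V_2,V_3)=(2.90,\,26.23,\,2.38)$ to two decimals, which confirms his example. He reports $(2.9,\,26.3,\,2.4)$; the small discrepancy may come from rounding of the printed parameters.

If $\beta=0$ and $\gamma=-\alpha$, then $V_2/(V_1+V_3)=(1+\alpha)^2/\{2(1-\alpha)\}$, which is unbounded as $\alpha\to1$. If $\gamma=0$, then $V_1=V_3$ and $V_2<V_1+V_3$, so (1.1) is negative for every permutation. Order six is therefore the lowest at which this construction succeeds.

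The behavior of AIC follows from Section 3 as well. The sample autocovariances of a stationary Gaussian autoregression are jointly asymptotically normal (Anderson (1971), Chapter 8), so $(s_1,s_2,s_3)$ has a centered Gaussian limit $(S_1,S_2,S_3)$. By (1.2) and (3.5), AIC selects $x_t^{(2)}$ with limiting probability $\mathrm{pr}\{S_{j_2}^2+S_{j_3}^2-S_{j_1}^2>2\}$. We have not recomputed Findley's numerical value of this probability or repeated his random search over parameters. Neither enters the theorem.

## 5. Concluding remarks

The model pairs and the formula (1.1) are due to Findley and to his work with Wei. The bound (3.4) is known in greater generality from the papers cited in Section 1. What is offered here is a short proof of that bound in the Gaussian case, which is the case the counterexamples require, together with an exact example and the formulas (4.1).

The tools have precedents. The expression for the trace of an inverse Gram matrix through distances is the negative second moment identity of Tao and Vu (2010). Conditioning on the remaining columns of a matrix perturbed by Gaussian noise is familiar from Sankar, Spielman and Teng (2006), and Bose and Hachem (2021) use column distances in studying high-dimensional autocovariance matrices. Splitting off white noise and keeping every third row is what makes this device immediate for lagged regressors.

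The sums $m_k$ go back to Mann and Wald (1943). Kay and Makhoul (1983) give a recursion for the asymptotic covariances of estimated partial autocorrelations, and Section 4 can be viewed as an explicit calculation of that kind.
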